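# The Limits of Monotonicity in Capacitated Location on a Line

Claude

*Autonomous unpublished manuscript*

*Mirchandani, Kohli and Tamir (1996) solve capacitated location problems on a line in pseudo-polynomial time when a monotonicity property holds. We determine how far this can be improved when customer neighborhoods have a common radius and the transportation cost is a fixed bounded, unimodal, efficiently computable function of displacement. Fixed costs may depend on the site, demand may be split, and unserved demand is penalized. For every non-convex function, the problem is strongly NP-hard, even with unit demands and all capacities equal to three. For every convex function that is not affine, it is NP-hard with two capacity values but polynomial with one. For affine functions it is polynomial with any fixed number of capacity values.*

Mirchandani, Kohli and Tamir (1996), henceforth MKT, study facilities that must lie within the neighborhoods of the customers they serve. Their most general dynamic program needs one assumption, the *monotonicity property*: some optimal solution assigns customers to facilities in left-to-right order. Its running time is polynomial in the total demand $D$, and they explain this dependence by a reduction from the knapsack problem. Three ordinary situations suggest that more might be possible:

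- *Graded delivery windows.* Each household accepts a delivery within an hour of its preferred time, but receives a flat rebate if the error exceeds fifteen minutes. Monotonicity fails, although no window is nested in another.
- *A uniform fleet.* All vehicles have the same size, and orders may be declined. The knapsack reduction, which uses many capacities, does not apply.
- *Two depot sizes.* Depots along a road are either small or large. Again the knapsack reduction does not apply.

To treat these together, let a facility at $u$ serve a customer at $x$ at unit cost $\psi(u-x)$, provided that $|u-x|\le 1$. We call $\psi$ the *shape*. The common-radius model of MKT has $\psi=0$. For shapes satisfying the assumption of Section 2, we prove the following classification.

| Shape | One capacity value | A fixed number $K\ge2$ of values |
|---|---|---|
| Affine | polynomial | polynomial |
| Convex, not affine | polynomial | NP-hard, pseudo-polynomial |
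| Not convex | strongly NP-hard | strongly NP-hard |

The last row is the main result. The monotonicity property holds in all instances exactly when $\psi$ is convex. So unless P = NP, no algorithm extends MKT's pseudo-polynomial bound to even one further shape. In the middle row, the best exponent of $D$ for two capacity values is one, assuming the Strong Exponential Time Hypothesis (SETH). We also show that the upper left entry becomes NP-hard if neighborhoods may be nested.

## 1. LITERATURE REVIEW

Without capacities, location on a line is polynomial for any nondecreasing function of distance (Hassin and Tamir, 1991). With capacities, Paul and Williamson (2020) give a pseudo-polynomial algorithm and an approximation scheme for Monge costs. Even et al. (2008) solve the unit-demand covering problem with fixed costs and no transportation costs, even for nested intervals.

Polynomial algorithms for equal capacities and large demands go back to Florian and Klein (1971). Ageev, Gimadi and Kurochkin (2009) give one for location on a path, and Tsidulko (2026) treats soft capacities. These algorithms serve all demand, which fixes the amount handled in each block of facilities. That is no longer so when demand may be declined. We keep their block decomposition and add a lattice argument in the manner of Topkis (1978).

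The closest hardness result we know is that of Betzler, Slinko and Uhlmann (2013) for Monroe's voting rule. It can be read as hardness of equal-capacity location with unimodal costs, but the costs come from individual rankings and are not a common function of displacement. Aziz et al. (2020) prove hardness when facilities of many different capacities may be placed anywhere on the line. We know of no earlier classification by shape. Section 3 uses the standard device of alternating wires from planar reductions, as in Dyer and Frieze (1986). Step 2 of Lemma 3 is a discrete form of the contact-set argument of Alexandrov and Jensen.

## 2. THE MODEL AND TWO LEMMAS

There are sites $u_1<\dots<u_m$ and customers at $x_1\le\dots\le x_n$. Facility $i$ has fixed cost $f_i\ge0$, integral capacity $C_i$ and unit production cost $p_i$. Customer $j$ has integral demand $d_j$ and a penalty $h_j$ per unserved unit. Let $D=\sum_j d_j$. A solution opens at most $q$ facilities and ships integral amounts $y_{ij}$ from them, within capacities and demands. Its cost is

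$$\sum_{i\text{ open}}f_i+\sum_{i,j}c_{ij}y_{ij}+\sum_j h_j\Big(d_j-\sum_i y_{ij}\Big).$$

A customer's return can be added to its penalty, so this is MKT's Problem P2 in minimization form. Data are rational and encoded in binary. Problem $P(\psi)$ is the case $c_{ij}=p_i+\psi(u_i-x_j)$.

SHAPE ASSUMPTION. *The function $\psi$ is defined and bounded on the rationals of $[-1,1]$, and its values are rational and computable in polynomial time. It is unimodal: $\psi(s)\le\max\{\psi(s'),\psi(s'')\}$ whenever $s'<s<s''$.*

We put $\psi=\infty$ outside $[-1,1]$. Continuity and symmetry are not assumed.

The costs are *Monge* if $c_{ij}+c_{i'j'}\le c_{ij'}+c_{i'j}$ for $i<i'$ and $j<j'$. A convex shape gives Monge costs, and an interchange argument then gives the monotonicity property.

For a non-convex shape there are rationals $s$ and $\delta>0$ with $2\psi(s)>\psi(s-\delta)+\psi(s+\delta)$. Sites of capacity one at $s,s+\delta$ and unit customers with large penalties at $0,\delta$ then violate the property.

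The *support* of a solution is the bipartite graph of pairs with $y_{ij}>0$. A node is *unsaturated* if it has unused capacity or unserved demand.

LEMMA 1. *With Monge costs, some optimal solution has the following properties.*

*Property 1. If $y_{ij}>0$, $y_{i'j'}>0$ and $i<i'$, then $j\le j'$.*

*Property 2. Each component of the support has at most one unsaturated node.*

*Proof.* Fix an optimal set of facilities. Among the optimal fractional shipments, those maximizing $\sum ij\,y_{ij}$ form a face of a transportation polytope. Take a vertex of this face, which is integral. If Property 1 failed, an interchange would raise $\sum ij\,y_{ij}$ without raising the cost. If a path in the support joined two unsaturated nodes, we could alternately add and subtract a small amount along it, in either direction. This is impossible at a vertex. ■

All our reductions choose fixed costs by the next lemma.

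LEMMA 2. *Let $\alpha_j\le h_j$ and $\lambda_i>0$. Put $\xi_{ij}=\alpha_j-c_{ij}-\lambda_i$ and $T=\sum_j\alpha_jd_j$, and suppose that*

$$f_i=\lambda_iC_i+\sum_j d_j\max\{\xi_{ij},0\}.$$

*Call a solution tight if*

*(i) every customer with $h_j>\alpha_j$ is fully served, and*

*(ii) every open facility $i$ is full, with $y_{ij}=d_j$ when $\xi_{ij}>0$ and $y_{ij}=0$ when $\xi_{ij}<0$.*

*A tight solution costs $T$. Any other solution costs at least $T+\eta$, where $\eta$ is the least nonzero number among the $\lambda_i$, $h_j-\alpha_j$ and $|\xi_{ij}|$.*

*Proof.* The cost minus $T$ equals

$$\sum_j(h_j-\alpha_j)\Big(d_j-\sum_iy_{ij}\Big)+\sum_{i\text{ open}}\Big[\lambda_i\Big(C_i-\sum_jy_{ij}\Big)+\sum_j\big(d_j\max\{\xi_{ij},0\}-y_{ij}\xi_{ij}\big)\Big].$$

Each term is zero if the corresponding condition holds, and at least $\eta$ otherwise. ■

## 3. NON-CONVEX SHAPES WITH EQUAL CAPACITIES

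We show that any failure of convexity lets us place a two-dimensional lattice on the line so that, under suitable prices, each site wants exactly three neighboring lattice points. Constants in this section depend only on $\psi$.

LEMMA 3. *Let $\psi$ be non-convex. For every $N\ge1$ there are*

- *an integer $L=O(N^2)$,*
- *multiples $\pi_0,\pi_1,\pi_2$ of $1/L$ with $0<N|\pi_2-\pi_0|<|\pi_1-\pi_0|$, and*
- *reals $\beta_0,\beta_1,\beta_2=O(1)$ and $\mu=\Omega(N^{-10})$*

*such that*

$$F(k,z)=\psi\big(\pi_0+k(\pi_1-\pi_0)+z(\pi_2-\pi_0)\big)-\beta_0-\beta_1k-\beta_2z$$

*is at most $-\mu$ at $(0,0),(1,0),(0,1)$, and at least $\mu$ at all other integer pairs with $|k|,|z|\le N$.*

*Proof. Step 1: a line that touches $\psi$ twice.* Take $v_0<v<v_1$ with $\psi(v)$ above the chord $\chi$ from $v_0$ to $v_1$. After reflecting the line if necessary, $\psi(v_0)<\psi(v)$. Unimodality gives $\psi(s)\ge\psi(v)$ for $s>v$. Hence $\psi-\chi$ has a positive infimum on some interval $[v,v']$ with $v<v'<v_1$.

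Consider the infimum of $\psi(s)-\sigma s$ on $[-1,v]$ minus its infimum on $[v',1]$. This is continuous in $\sigma$ and tends to $\pm\infty$ with $\sigma$. So for some $\sigma$ and $\sigma_0$, the function $g(s)=\psi(s)-\sigma s-\sigma_0$ has infimum zero on both intervals. The line $\sigma s+\sigma_0$ does not exceed $\chi$ on $[v_0,v_1]$, so $g$ has a positive infimum on $[v,v']$.

Let $Z$ be the set of reals in every neighborhood of which $g$ has infimum zero. It is compact, misses $(v,v')$, and meets both $[-1,v]$ and $[v',1]$. By compactness, $g$ is bounded away from zero on any closed set disjoint from $Z$.

Let $a_0\le a_1<b_0\le b_1$ be the extreme points of the two parts of $Z$. Since $(b_0-a_0)+(b_1-a_1)>b_1-a_0$, one of the two summands exceeds $(b_1-a_0)/2$. If the first does, put $(e_0,e_1,\omega)=(a_0,b_0,1)$. Otherwise put $(e_0,e_1,\omega)=(a_1,b_1,-1)$.

Let $E=e_1-e_0$. Then $Z\subset(e_0-E,\,e_1+E)$, and $e_k-\omega t\notin Z$ for $k=0,1$ and all small $t>0$. We may therefore fix $0<w\le E/10$ and $\gamma>0$ such that $g\ge\gamma$ on

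$$(-\infty,\,e_0-E+4w]\ \cup\ [e_1+E-4w,\,\infty)\ \cup\ \{e_k-\omega t: w\le t\le2w,\ k=0,1\}.\tag{1}$$

Note that $w\le1/5$. Put $\varepsilon=\gamma/(4+24/E)$ and $\zeta=\varepsilon/10$. Fix rationals $e_k'$ with $|e_k'-e_k|+g(e_k')/\varepsilon\le w/4$. Let $L$ be a large multiple of their denominators. Let $S_k$ be the set of multiples of $1/L$ in $[-1,1]$ within $2w$ of $e_k$.

*Step 2: a common slope with quadratic growth.* Call $\rho$ *good for $k$* if some $s_k\in S_k$ satisfies

$$g(s)-g(s_k)+\rho(s-s_k)\ge\zeta(s-s_k)^2\quad\text{for all }s\in S_k.\tag{2}$$

For real $t$, let $s(t)$ minimize $g(s)-\zeta s^2+ts$ on $S_k$. Expanding the square shows that $t-2\zeta s(t)$ is good, with $s_k=s(t)$. Now $s(t)$ is a nonincreasing step function with values in $[-1,1]$. Hence $t\mapsto t-2\zeta s(t)$ has slope one apart from upward jumps of total length at most $4\zeta$. The slopes that are not good for $k$ thus have measure at most $4\zeta$. As $8\zeta<\varepsilon$, some $\rho$ with $\omega\rho\in[\varepsilon,2\varepsilon]$ is good for both $0$ and $1$. Fix it, together with $s_0$ and $s_1$.

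By (2), $s_k$ minimizes $g(s)+\rho(s-e_k)$ on $S_k$. This function is at most $\varepsilon w/2$ at $e_k'$. It is at least $\varepsilon w$ where $\omega(s-e_k)\ge w$. By (1), it is at least $\gamma-4\varepsilon w\ge\varepsilon w$ where $\omega(s-e_k)\le-w$. Therefore $|s_k-e_k|<w$ and $0\le g(s_k)\le3\varepsilon w\le\varepsilon$.

*Step 3: a fine lattice.* Let $\Delta=s_1-s_0$, so that $\Delta\ge E/2>w$. For integers $k,z$ with $|z|\le wL$, define

$$G(k,z)=g(s_0+k\Delta+z/L)+\rho z/L-(1-k)g(s_0)-kg(s_1).$$

Then $G(0,0)=G(1,0)=0$, and (2) gives

$$G(k,z)\ge\zeta z^2/L^2\quad\text{for }k\in\{0,1\}.\tag{3}$$

For any other $k$, the argument of $g$ lies in one of the two rays in (1). If $G(k,z)$ is finite, then $|k|\le6/E$. Hence

$$G(k,z)\ge\gamma-(2+12/E)\varepsilon=\gamma/2\quad\text{for }k\notin\{0,1\}.\tag{4}$$

Finally, unimodality gives $\psi(s_1-1/L)\le\psi(s_1)$ if $\psi(s_0)\le\psi(s_1)$, and $\psi(s_0+1/L)\le\psi(s_0)$ otherwise. Thus

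$$\min\{G(1,-1),\,G(0,1)\}\le(|\sigma|+2\varepsilon)/L.\tag{5}$$

*Step 4: breaking ties.* Let $G'(k,z)=G(k,z)+\theta(2z+k)$, where $0\le\theta\le\zeta/(12L^3)$. For large $L$, this changes each finite value by at most $\zeta/(4L^2)$.

Put $\mu=\zeta/(48L^5)$. There are at most $L$ pairs with $k\in\{0,1\}$, and their integers $2z+k$ are distinct. For any two of them with finite values, the $\theta$ that bring these values within $2\mu$ form a set of measure at most $4\mu$. The total excluded measure is at most $2\mu L^2=\zeta/(24L^3)$. So we can choose $\theta$ such that all these values differ by at least $2\mu$.

By (3) and (4), the two smallest values of $G'$ are at $(0,0)$ and $(1,0)$. Let the third smallest be at $(k^*,z^*)$. By (5) it is $O(1/L)$. For large $L$, (4) then gives $k^*\in\{0,1\}$, and (3) gives $0<|z^*|=O(\sqrt L)$. Every remaining value exceeds the third by at least $2\mu$.

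Choose $L=\Theta(N^2)$ large enough that $N|z^*|\le wL$. Put $\pi_0=s_{k^*}$, $\pi_1=s_{1-k^*}$ and $\pi_2=\pi_0+z^*/L$. Define

$$F(k,z)=G'\big(k^*+k(1-2k^*),\,zz^*\big)-G'(k^*,z^*)-\mu.$$

This has the stated form, with bounded coefficients. The substitution is injective and sends $(0,0),(1,0),(0,1)$ to the three smallest pairs, which gives the stated inequalities. ■

For $a\in\mathbb Z^2$, the *triangle at $a$* is $\{a,\ a+(1,0),\ a+(0,1)\}$.

LEMMA 4. *For each fixed $C\ge3$, the following problem is NP-hard. We are given integer weights in $\{0,\dots,C-1\}$ on $\{0,\dots,N\}^2$, with $N$ in unary, and a list of triangles in this square, each of total weight $C$. Does some sublist contain each point of positive weight exactly once?*

*Proof.* We reduce from planar three-dimensional matching. There are three classes of elements and a list of triples, each with one element from each class. We ask for triples that partition the elements. This is NP-complete even if the incidence graph is planar and has maximum degree three (Dyer and Frieze, 1986).

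In polynomial time, draw this graph in a grid of polynomial size, with edges as internally disjoint lattice paths (Tamassia and Tollis, 1989). Each vertex has an unused direction, which we can rotate as follows. Scale the drawing by three. If a vertex at $(0,0)$ uses east but not north, replace its step to $(1,0)$ by the path $(0,0),(0,1),(1,1),(1,0)$. The other rotations are symmetric. After two such rounds, we may assume that no element uses north and no triple uses south.

Now scale by ten, and call the lattice points on the drawing *occupied*. Each step of a path lies in a unique triangle. The third point of that triangle is unoccupied, unless the triangle is at a point with both a north and an east step. Such a point is a triple or a bend. We make three changes.

1. At a triple $a$, delete the north and east steps. The three paths now end at the three points of the triangle at $a$.
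2. At a bend $a$ with north and east steps, delete $a$. Join its two neighbors by a diagonal step, which lies in the triangle at $a$.
3. If a path now has an odd number of steps, go to the middle of one of its scaled unit segments. In local coordinates, replace $(0,0),(1,0),(2,0)$ by $(0,0),(1,-1),(2,-1),(2,0)$. Exchange the coordinates for a vertical segment. The triangles of the new steps have the unoccupied third points $(0,-1)$, $(1,0)$ and $(3,-1)$, and the new points lie in no other step's triangle.

Every path now has an even number of steps, and the triangle of every step contains exactly two occupied points. List the triangles of all steps and all triples.

Put $n_e=C-2$ for elements $e$ of the first class and $n_e=1$ for the others. Along each path from $e$, assign the weights $n_e,\,C-n_e,\,n_e,\dots,n_e$. Give unoccupied points weight zero. Every listed triangle has weight $C$.

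Consider a path whose steps have triangles $T_1,\dots,T_{2r}$, and let $T_{2r+1}$ be the triangle of its triple. Each point of the path other than the element lies in exactly two listed triangles, which are consecutive in this sequence. These points are covered exactly once if and only if the chosen triangles alternate. In that case $T_1$ is chosen if and only if $T_{2r+1}$ is. An element lies only in the first triangles of its paths. So exact covers correspond to partitions into triples. ■

THEOREM 5. *For every non-convex shape $\psi$ and every fixed $C\ge3$, Problem $P(\psi)$ is strongly NP-hard. This holds with unit demands, all capacities equal to $C$, no production costs and $q=m$, whether or not all customers must be served.*

*Proof.* Take an instance of Lemma 4 and apply Lemma 3 with the same $N$. We may assume $\mu\le1$. Rounding the $\beta$'s to multiples of some $1/Q$, with $Q$ polynomial in $N$, loses at most half of $\mu$. So a search through polynomially many candidates finds suitable $\pi$'s and $\beta$'s. We again write $\mu$ for the resulting margin.

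Let $x(k,z)=-k(\pi_1-\pi_0)-z(\pi_2-\pi_0)$. For each lattice point $(k,z)$, place as many unit customers at $x(k,z)$ as its weight. For each listed triangle at $(k,z)$, place a site of capacity $C$ at $x(k,z)+\pi_0$. The sites are distinct because $0<N|\pi_2-\pi_0|<|\pi_1-\pi_0|$. Set

$$\alpha(k,z)=H+\beta_1k+\beta_2z,\qquad\lambda(k,z)=\alpha(k,z)-\beta_0,$$

where the integer $H=O(N)$ makes all these numbers at least one. Let $h_j=\alpha_j+1$, and define the fixed costs by Lemma 2.

For the site at $(k,z)$ and a customer at $(k',z')$, we have $\xi=-F(k'-k,\,z'-z)$. This is at least $\mu$ on the site's triangle and at most $-\mu$ elsewhere. A solution is therefore tight exactly when all customers are served and each open site serves precisely the $C$ customers of its triangle. So the optimum is $T$ if an exact cover exists, and at least $T+\mu$ otherwise.

Round the fixed costs to a common polynomial denominator, with error at most $\mu/(3m)$ each. The two cases remain separated by $\mu/3$. All input numbers now have polynomially bounded numerators and a common polynomial denominator. ■

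The reduction needs $\psi$ only to within inverse-polynomial error. It therefore also covers irrational-valued shapes such as $\sqrt{|s|}$.

## 4. TWO CAPACITIES AND NESTED NEIGHBORHOODS

Both reductions in this section start from Subset Sum. We are given positive integers $a_1,\dots,a_R\le B$ with $B\le\sum_ra_r$, and ask whether some subset sums to $B$. Put $C=1+\sum_ra_r$. A subset sum congruent to $B$ modulo $C$ must equal $B$.

THEOREM 6. *For every convex shape $\psi$ that is not affine, Problem $P(\psi)$ is NP-hard even if every capacity is $C$ or $2C$, where $C$ is part of the input. This holds with no production costs and $q=m$.*

*Proof.* Choose rationals $s$ and $\delta>0$ with $s\pm\delta\in[-1,1]$ and

$$\kappa=\tfrac12\big(\psi(s-\delta)+\psi(s+\delta)\big)-\psi(s)>0.$$

Put $\sigma=\frac12(\psi(s+\delta)-\psi(s-\delta))$ and $\Gamma(z)=\psi(s+z\delta)-\psi(s)-\sigma z$. Then $\Gamma(0)=0$ and $\Gamma(\pm1)=\kappa$. By convexity, $\Gamma(z)\ge\kappa|z|$ for all integers $z$.

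A customer in *position* $l$ lies at $l\delta$, and a site in position $k$ lies at $k\delta+s$. For $r=1,\dots,R$, create:

- a *link* customer of demand $C$ in position $4r$, omitted for $r=1$;
- an *anchor* customer of demand $C$ and an *item* customer of demand $a_r$, both in position $4r+1$;
- a link customer in position $4r+2$, of demand $C$ if $r<R$ and $C-B$ if $r=R$;
- sites of capacity $C$ in positions $4r$, $4r+2$ and, if $r<R$, $4r+3$;
- a site of capacity $2C$ in position $4r+1$.

Write $[\cdot]$ for an indicator. For a customer $j$ in position $l$ and a site in position $k$, set

$$\alpha_j=H+\psi(s)-\sigma l+\kappa[j\text{ is an anchor}],\qquad\lambda_k=H-\sigma k-\kappa[k\text{ is odd}],$$

with $H$ large enough that all are positive. Let $h_j=\alpha_j$ for items and $h_j=\alpha_j+1$ for the other customers. Define the fixed costs by Lemma 2. Then

$$\xi_{kj}=\kappa[j\text{ is an anchor}]+\kappa[k\text{ is odd}]-\Gamma(k-l).$$

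The following facts can be read off.

- The only positive values join site $4r+1$ to anchor $r$ and to item $r$.
- Item $r$ has a negative value with every other site.
- The value is zero between an even site and a link in the same position or an adjacent anchor. It is also zero between an odd site and an adjacent link.

In a tight solution, item $r$ is thus fully served if site $4r+1$ is open, and wholly unserved otherwise. All other demand is served, and it totals $-B$ modulo $C$. All open facilities are full. Hence the served items sum to $B$ modulo $C$, and so to $B$.

Conversely, suppose $\sum_{r\in S}a_r=B$. Let $b_r$ be the sum of the $a_{r'}$ with $r'\in S$ and $r'<r$. Then $b_1=0$ and $b_{R+1}=B$.

- If $r\in S$, open site $4r+1$. It serves anchor $r$, item $r$, $b_r$ units of link $4r$, and $C-b_{r+1}$ units of link $4r+2$.
- If $r\notin S$, open sites $4r$ and $4r+2$. The first serves $b_r$ units of link $4r$ and $C-b_r$ units of anchor $r$. The second serves the other $b_r$ units of the anchor and $C-b_r$ units of link $4r+2$.
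- For $r<R$, open site $4r+3$. It serves the remaining $b_{r+1}$ units of link $4r+2$ and the remaining $C-b_{r+1}$ units of link $4r+4$.

This solution is tight. So the optimum is $T$ exactly when the Subset Sum instance is solvable. ■

For $\psi(s)=|s|$ we may take $s=0$ and $\delta$ so small that every site can serve every customer. Theorem 6 thus includes ordinary location with penalties on a path.

THEOREM 7. *With Monge costs and arbitrary capacities, the problem can be solved in $O(qmnD\log(2D))$ arithmetic operations. Assuming SETH, for no $\epsilon>0$ can the instances of Theorem 6 be solved in time $D^{1-\epsilon}$ times a polynomial in the input length.*

*Proof.* Number the demand units in customer order. Let $W_i(z',z)$ be the largest total of $h_j-c_{ij}$ over at most $C_i$ of the units $z'+1,\dots,z$. After sorting the customers for site $i$, this takes $O(n)$ operations to evaluate. By Property 1, the best saving from at most $t$ of the first $i$ sites on the first $z$ units is zero if $it=0$, and otherwise satisfies

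$$V(i,t,z)=\max\Big\{V(i-1,t,z),\ \max_{z'\le z}\big[V(i-1,t-1,z')-f_i+W_i(z',z)\big]\Big\}.$$

As a function of the set of units, $W_i$ is a weighted matroid rank function and hence submodular. So the largest maximizing $z'$ is nondecreasing in $z$. The usual divide-and-conquer search finds all the maxima for given $i,t$ with $O(D\log(2D))$ evaluations.

For the lower bound, Abboud et al. (2022) prove under SETH that for each $\epsilon>0$ there is $\epsilon'>0$ such that Subset Sum cannot be solved in time $O(B^{1-\epsilon}2^{\epsilon'R})$. Our instances have $D=O(R^2B)$ and length polynomial in $R$ and $\log B$. ■

MKT's Problem P2′ has $c_{ij}=p_i$ for sites $i$ in an interval belonging to customer $j$, and $c_{ij}=\infty$ otherwise. They assume that the intervals are *non-nested*: the customers can be ordered so that both endpoints are nondecreasing.

THEOREM 8. *If nested intervals are allowed, Problem P2′ with arbitrary demands is NP-hard even when all capacities are equal.*

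*Proof.* Take $2R$ sites of capacity $C$, with $p_i=0$ and $q=2R$. Item customer $r$ has demand $a_r$ and can use only site $r$. One further customer has demand $RC-B$ and can use every site. Let all penalties be 2. Apply Lemma 2 with $\lambda_i=1$, with $\alpha=2$ for the items, and with $\alpha=1$ for the last customer.

A tight solution serves the last customer and exactly the items of the open sites, and it fills each open site. So those items sum to $B$ modulo $C$. Conversely, if $S$ sums to $B$, opening $S$ and $R-|S|$ of the last $R$ sites gives a tight solution. ■

## 5. THE POLYNOMIAL CASES

We now show that Theorem 6 needs both the second capacity and the non-affine shape.

Fix an optimal solution as in Lemma 1, with no idle open facility. By Property 1, the edges of its support form a chain in the product order. Its components therefore occupy disjoint, consistently ordered ranges of sites and of customers.

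For a range $I$ of sites, a range $J$ of customers and a number $t$, we will compute a value $B(I,J,t)$ with two properties:

- It is the cost, including penalties, of some solution on $(I,J)$ with at most $t$ facilities.
- If a component spans exactly $I$ and $J$ and has $t$ facilities, then $B(I,J,t)$ is at most the cost that the fixed solution incurs on $(I,J)$.

The following program then finds the optimum.

*Initialization:* $v(i,0,t)=0$ and $v(0,j,t)=\sum_{l\le j}h_ld_l$.

*Recursion:* $v(i,j,t)$ is the least of $v(i-1,j,t)$, of $v(i,j-1,t)+h_jd_j$, and of

$$v(i',j',t-t')+B\big(\{i'+1,\dots,i\},\{j'+1,\dots,j\},t'\big)\qquad(i'<i,\ j'<j,\ 1\le t'\le t).$$

*Termination:* Return $v(m,n,q)$.

Suppose first that all capacities equal $C$ and that the costs are finite and Monge. Number the demand units of $J$ in order, without listing them explicitly. Fix a range of sites and a number $t$. The increasing tuples $U=(i_1,\dots,i_t)$ from this range form a lattice under componentwise minimum $\wedge$ and maximum $\vee$.

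For $z\ge tC$, let $\Phi_z(U)$ be the least value of $\sum_l f_{i_l}+\sum(c_{ij}-h_j)y_{ij}$ when each facility of $U$ serves exactly $C$ of the first $z$ units. This is a transportation problem.

LEMMA 9. *If $z\le z'$, then $\Phi_z(U\wedge U')+\Phi_{z'}(U\vee U')\le\Phi_z(U)+\Phi_{z'}(U')$.*

*Proof.* By the Monge inequality, some solution attaining $\Phi_z(U)$ serves units $s_1<\dots<s_{tC}\le z$, with $s_k$ assigned to $i_{\lceil k/C\rceil}$. Take the corresponding sequence $s'$ for $\Phi_{z'}(U')$. The sequences $s\wedge s'$ and $s\vee s'$ are strictly increasing and bounded by $z$ and $z'$, respectively. Assign them to $U\wedge U'$ and $U\vee U'$ by the same rule. The total fixed cost is unchanged. For each $k$, the Monge inequality shows that the total cost of the two $k$th units does not increase. ■

THEOREM 10. *With equal capacities and finite Monge costs, the problem is solvable in polynomial time for arbitrary demands and penalties. The same holds for $P(\psi)$ with equal capacities and any convex shape $\psi$.*

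*Proof.* By Lemma 9 with $z=z'$, the function $\Phi_z$ is submodular, so it has a least minimizer $U(z)$. Identifying $U$ with the set $\{(l,i):i\le i_l\}$ turns the lattice into an explicit family of sets closed under union and intersection. A submodular function on such a family can be minimized in polynomial time (Schrijver, 2000). Adding a sufficiently small positive multiple of $\sum_li_l$ selects $U(z)$.

For $z\le z'$, Lemma 9 shows that $U(z)\wedge U(z')$ minimizes $\Phi_z$. Hence $U(z)\le U(z')$. As $z$ varies, $U(z)$ therefore runs through a chain of at most $tm$ tuples. Bisection on $z$ finds them all with $O(tm\log(2D))$ minimizations. Reversing the line gives corresponding chains for the last $z$ units.

Now consider a component spanning $I$ and $J$, with facilities $i_1<\dots<i_t$. By Property 2, all are full except possibly one, say $i_k$. By Property 1, we may suppose that they serve the units in order. Let $z$ be the last unit served by $i_{k-1}$. Replace $i_1,\dots,i_{k-1}$ and their shipments by the solution $U(z)$ for $k-1$ facilities among the sites of $I$ before $i_k$. This keeps the solution feasible and does not raise its cost. Do the same on the right of $i_k$. An empty side needs no replacement.

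It thus suffices to try each $k$, each site $i_k\in I$, and each pair of members of the left and right chains. Evaluate each of these polynomially many sets by a transportation problem, and let $B(I,J,t)$ be the best value. If there is no candidate, open nothing.

For a convex shape, interpolate $\psi$ linearly between $-1$, $1$ and the displacements $u_i-x_j$ lying between them. Continue it outside $[-1,1]$ with slopes steep enough to preserve convexity and to make every forbidden shipment dearer than its penalty. This gives an equivalent instance with finite Monge costs and polynomial length. ■

THEOREM 11. *For each fixed $K$, Problem P2′ with non-nested intervals, arbitrary demands and at most $K$ capacity values is solvable in polynomial time. The same holds for $P(\psi)$ with at most $K$ capacity values and $\psi$ affine.*

*Proof.* An affine shape can be absorbed into the $p_i$ and $h_j$, so it suffices to treat P2′. Its costs are Monge. Perturb the penalties to make them distinct, by amounts too small to make a suboptimal integral solution optimal.

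Consider a component spanning $I$ and $J$. Every $j\in J$ can be served by some facility $i$ of the component. Indeed, if $j$ is not in the component, it lies between two customers served by a common facility, and non-nestedness applies.

Suppose that $j\in J$ is not fully served, while some $j'$ in the component has $h_{j'}<h_j$. Add a unit on $(i,j)$, then alternately subtract and add a unit along a support path from $i$ to $j'$. No facility's load changes, so the cost falls by $h_j-h_{j'}$, a contradiction. Hence, if the component serves $X$ units, they are the $X$ units of $J$ with the highest penalties.

Let $\Sigma$ be the set of sums of at most $m$ capacity values, so that $|\Sigma|\le(m+1)^K$. If all facilities of the component are full, then $X\in\Sigma$. Otherwise, Property 2 shows that every customer of the component is fully served, which leaves at most $n$ possible values of $X$.

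For each of these values of $X$, number the served units in customer order. The facilities serve consecutive runs of them, and at most one run is shorter than its facility's capacity. So every cut point between runs lies in $\Sigma\cup(X-\Sigma)$. A shortest path computation on the states (last site, number of facilities, cut point) finds the best solution of this form. Let $B(I,J,t)$ be the best value over all $X$, or the cost of opening nothing if that is smaller. ■

## 6. CONCLUSIONS

Theorems 5, 6, 7, 10 and 11 establish the table in the introduction. For a common radius and a fixed unimodal shape, the monotonicity property marks the exact boundary of pseudo-polynomial solvability, unless P = NP. Within that boundary, equal capacities allow polynomial time. A second capacity value makes the problem NP-hard for every shape that is not affine.

Several questions remain. Our reductions use site-dependent fixed costs, and we have not classified the case in which all sites cost the same. Theorem 5 uses the finite radius and does not classify shapes on the whole line. The algorithm of Theorem 10 uses bisection on the demand, and we do not know whether it can be made strongly polynomial.

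## REFERENCES

ABBOUD, A., K. BRINGMANN, D. HERMELIN, AND D. SHABTAY, "SETH-Based Lower Bounds for Subset Sum and Bicriteria Path," *ACM Transactions on Algorithms* **18**(1) (2022).

AGEEV, A. A., E. KH. GIMADI, AND A. A. KUROCHKIN, "A Polynomial Algorithm for the Path Facility Location Problem with Uniform Capacities" (in Russian), *Diskretnyi Analiz i Issledovanie Operatsii* **16**(5), 3–18 (2009).

AZIZ, H., H. CHAN, B. E. LEE, B. LI, AND T. WALSH, "Facility Location Problem with Capacity Constraints: Algorithmic and Mechanism Design Perspectives," *Proceedings of AAAI* **34** (2020).

BETZLER, N., A. SLINKO, AND J. UHLMANN, "On the Computation of Fully Proportional Representation," *Journal of Artificial Intelligence Research* **47**, 475–519 (2013).

DYER, M. E., AND A. M. FRIEZE, "Planar 3DM Is NP-Complete," *Journal of Algorithms* **7**, 174–184 (1986).

EVEN, G., R. LEVI, D. RAWITZ, B. SCHIEBER, S. SHAHAR, AND M. SVIRIDENKO, "Algorithms for Capacitated Rectangle Stabbing and Lot Sizing with Joint Set-Up Costs," *ACM Transactions on Algorithms* **4**, Article 34 (2008).

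FLORIAN, M., AND M. KLEIN, "Deterministic Production Planning with Concave Costs and Capacity Constraints," *Management Science* **18**, 12–20 (1971).

HASSIN, R., AND A. TAMIR, "Improved Complexity Bounds for Location Problems on the Real Line," *Operations Research Letters* **10**, 395–402 (1991).

MIRCHANDANI, P., R. KOHLI, AND A. TAMIR, "Capacitated Location Problems on a Line," *Transportation Science* **30**, 75–80 (1996).

PAUL, A., AND D. P. WILLIAMSON, "Easy Capacitated Facility Location Problems, with Connections to Lot-Sizing," arXiv:2001.02727 (2020).

SCHRIJVER, A., "A Combinatorial Algorithm Minimizing Submodular Functions in Strongly Polynomial Time," *Journal of Combinatorial Theory, Series B* **80**, 346–355 (2000).

TAMASSIA, R., AND I. G. TOLLIS, "Planar Grid Embedding in Linear Time," *IEEE Transactions on Circuits and Systems* **36**, 1230–1234 (1989).

TOPKIS, D. M., "Minimizing a Submodular Function on a Lattice," *Operations Research* **26**, 305–321 (1978).

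TSIDULKO, O. Y., "Facility Location Problem with Soft Uniform Capacities on Paths and Trees," arXiv:2612.03327 (2026).
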